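# The Minimax Regret of Differentially Private Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference-time alignment algorithm picks one of $n$ sampled responses using an imperfect reward model, and its choice can reveal the data on which that model was trained. Jain, Bhattad and Ray Chowdhury recently gave differentially private algorithms for this task. In their main bound, privacy adds regret of order at least $\sqrt{CR\Delta/\varepsilon}$, where $C$ is the coverage coefficient, $R$ the reward range and $\Delta$ the sensitivity. We reduce this to $2\Delta\log(C)/\varepsilon$, while strengthening the guarantee from ex-post approximate privacy to pure $\varepsilon$-DP. If the reward model has root-mean-square error at most $\eta$, our algorithm PrivMix has regret at most
$$\eta\sqrt{C-1}+\frac{2\Delta}{\varepsilon}\log C+\frac{2RC}{n}$$
for every $n$. All three terms are necessary, even under approximate DP, and the constants in the first two are asymptotically exact. A variant with the same privacy competes with all comparators at once and needs no knowledge of $C$. It doubles the leading term, which is unavoidable. We also determine the minimax regret, up to universal constants, when $T$ prompts share one $(\varepsilon,\delta)$ budget.

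## 1 Introduction

A frozen language model can be improved at serving time by sampling several responses and letting a learned reward model choose among them. Huang et al. [12] identified the limit of this approach. With reward error $\eta$ and a comparator of coverage $C$, the best possible regret has order $\eta\sqrt C$. This *skyline* is attained by $\chi^2$-regularized selection, and is in general missed by Best-of-$N$.

Reward models are fitted to human judgments, so the selected response carries information about the annotators. Jain, Bhattad and Ray Chowdhury [14] asked how much regret it costs to make the selection differentially private, and proposed two algorithms. PrivBoN applies the exponential mechanism to the candidates. PrivITP, their main algorithm, adds Gaussian noise to the rejection sampler of [12]. The table shows their bounds and ours, with $\sigma$ a temperature and $\beta$ a regularization weight. No lower bound involving privacy is given in [14].

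| Algorithm | Privacy | Reward error | Privacy term | Finite-sample term |
|---|---|---|---|---|
| PrivBoN [14] | pure | Gaussian | $\Delta C/\varepsilon$ | at least $Re^{R/\sigma}/\sqrt n$ |
| PrivITP [14] | ex-post, approximate | mean-square | at least $\sqrt{CR\Delta/\varepsilon}$ | $R/\sqrt n$, for $n=\widetilde\Omega(R/\beta)$ |
| PrivMix | pure | mean-square | $2\Delta\log(C)/\varepsilon$ | $2RC/n$, for all $n$ |

Our *contributions* are as follows.

**(1) Private mixed regularization** (PrivMix, Section 3). We choose a distribution on the candidates by maximizing proxy reward minus two penalties. An entropy penalty supplies privacy, and a $\chi^2$ penalty prevents reward hacking. The second penalty uses no privacy budget, and the costs of the two add. The resulting bound improves both regret theorems of [14].

**(2) Coverage-free pessimism** (Section 4). The optimal tuning of both algorithms in [14] depends on $C$. Penalizing a norm in place of its square removes this dependence. The effective regularization then depends on the private scores, but a maximum principle shows that the privacy guarantee is unchanged.

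**(3) The minimax rate** (Section 5). For $T$ prompts under a total budget $(\varepsilon,\delta)$, the optimal regret per prompt is
$$\Theta\left(\min\left\{R,\ \eta\sqrt C+\frac{\Delta\log C}{\varepsilon}\sqrt{T\min\Big\{T,\log\frac{e^\varepsilon-1}{\delta}\Big\}}+\frac{RC}{n}\right\}\right)$$
throughout the parameter range of Theorem 5.1. For one prompt we also find the exact leading constants.

The appendices discuss related work and contain all proofs.

## 2 Preliminaries

**Inference-time alignment.** We use the model of [12, 14], and omit the prompt $x$ from the notation when it is fixed. The base policy $\pi_0$ has full support on a countable response set $\mathcal Y$. The unknown true reward $r^*$ and the reward model $\hat r_D$, trained on a dataset $D$, take values in $[0,R]$. An algorithm draws $n$ independent candidates from $\pi_0$, sees their scores under $\hat r_D$, and returns a response with law $\hat\pi$. Its regret against a comparator $\pi^*$ is
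$$\mathrm{Reg}(\hat\pi)=J(\pi^*)-J(\hat\pi),\qquad J(\pi)=\mathbb E_{y\sim\pi}\,r^*(y).$$
Define
$$\varepsilon_{\rm RM}^2=\mathbb E_{\pi_0}(r^*-\hat r_D)^2,\qquad C^{\pi^*}=\mathbb E_{\pi^*}\frac{\pi^*(y)}{\pi_0(y)}.$$
We assume $C^{\pi^*}<\infty$. Jensen's inequality gives $\mathrm{KL}(\pi^*\|\pi_0)\le\log C^{\pi^*}$. The symbols $\eta>0$ and $C$ denote public upper bounds on $\varepsilon_{\rm RM}$ and $C^{\pi^*}$. Tuning parameters never depend on $D$.

**Differential privacy.** Datasets are adjacent, $D\sim D'$, if they differ in one record. We assume that $|\hat r_D(x,y)-\hat r_{D'}(x,y)|\le\Delta$ for all $x,y$ and all $D\sim D'$.

**Definition 2.1** ([9]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$
for every event $S$ and all $D\sim D'$. The case $\delta=0$ is pure $\varepsilon$-DP.

Put $\ell=\log\big((e^\varepsilon-1)/\delta\big)$, with $\ell=\infty$ if $\delta=0$. Iterating the definition shows that, if $D$ and $D'$ differ in at most $g$ records,
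$$\Pr[\mathcal M(D)\in S]\le e^{g\varepsilon}\big(\Pr[\mathcal M(D')\in S]+e^{-\ell}\big).\tag{1}$$
Treating $\varepsilon\le1$ and $\varepsilon\ge1$ separately also gives
$$\delta\le\min\{\varepsilon,1\}/100\quad\Longrightarrow\quad \ell\ge\max\{1,\varepsilon\}+\log 32.\tag{2}$$

**Weights on candidates.** For $u,v\in\mathbb R^n$ write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Let
$$\mathcal W=\{w\in\mathbb R_{\ge0}^n:\langle w,\mathbf 1\rangle=1\},\qquad \mathrm{Ent}(w)=\frac1n\sum_iw_i\log w_i.$$
A vector $w\in\mathcal W$ stands for the rule that picks candidate $i$ with probability $w_i/n$. On $\mathcal W$ we have $\|w\|\ge1$ and $\mathrm{Ent}(w)\ge0$.

## 3 PrivMix: Private Mixed Regularization

The $\chi^2$-regularized rule gives zero weight to scores below a threshold, so a small change of score can turn an impossible output into a possible one. An entropy penalty removes this obstacle to pure privacy. Combining the two penalties is an idea from $\chi$PO [13], where it serves a different purpose in non-private training. We apply it directly to the sampled candidates.

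> **Algorithm 1 (PrivMix).** *Parameters:* $n\ge1$, $\sigma>0$ and $\beta,\gamma\ge0$.
>
> 1. Draw $y_1,\dots,y_n\sim\pi_0$ independently, and set $r_i=\hat r_D(y_i)$.
> 2. Compute the maximizer $w\in\mathcal W$ of
> $$F(w)=\langle w,r\rangle-\frac\beta2\|w\|^2-\gamma\|w\|-\sigma\,\mathrm{Ent}(w).$$
> 3. Return $y_i$ with probability $w_i/n$.

The parameter $\gamma$ is needed only in Section 4. When $\gamma=0$, the weights solve $\beta w_i+\sigma\log w_i=r_i-\lambda$, and the normalizer $\lambda$ is found by a monotone scalar search. The case $\beta=\gamma=0$ is PrivBoN.

**Theorem 3.1 (PrivMix privacy).** *Fix the candidates, and let $w,w'$ be the weights computed from adjacent datasets. For all $\beta,\gamma\ge0$,*
$$\max_i\log\frac{w_i}{w_i'}-\min_i\log\frac{w_i}{w_i'}\le\frac{2\Delta}{\sigma}.\tag{3}$$
*In particular, PrivMix with $\sigma=2\Delta/\varepsilon$ is $\varepsilon$-DP, even if the candidates are published.*

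Inequality (3) is the *bounded range* property of Durfee and Rogers [8]. It holds with the same parameter as for the exponential mechanism [16], however much pessimism is added.

### 3.1 Regret guarantee

**Theorem 3.2 (PrivMix regret).** *Let $\gamma=0$ and $\beta,\sigma>0$. For every $n\ge1$ and every comparator $\pi^*$,*
$$\mathrm{Reg}(\pi_{\rm PrivMix})\le\underbrace{\frac\beta2\,(C^{\pi^*}-1)}_{\chi^2\text{ bias}}+\underbrace{\frac{\varepsilon_{\rm RM}^2}{2\beta}}_{\text{reward error}}+\underbrace{\sigma\,\mathrm{KL}(\pi^*\|\pi_0)}_{\text{privacy}}+\underbrace{\frac{2RC^{\pi^*}}{n}}_{\text{finite sample}}.\tag{4}$$

The proof compares PrivMix with a weight vector on the same candidates that imitates $\pi^*$ without increasing either divergence in expectation (Lemma B.1). It does not require PrivMix to be close to its large-$n$ limit.

**Optimal regularization.** For $C>1$, take $\beta=\eta/\sqrt{C-1}$ and $\sigma=2\Delta/\varepsilon$. Then PrivMix is $\varepsilon$-DP and
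$$\mathrm{Reg}(\pi_{\rm PrivMix})\le\eta\sqrt{C-1}+\frac{2\Delta}{\varepsilon}\log C+\frac{2RC}{n}.\tag{5}$$

**When privacy is free.** The bound (5) has the order of the skyline as soon as
$$\varepsilon\gtrsim\frac{\Delta\log C}{\eta\sqrt C}\qquad\text{and}\qquad n\gtrsim\frac{R\sqrt C}{\eta}.$$
In the range of Theorem 5.1, both conditions are necessary when the skyline is small compared with $R$. The threshold obtained in [14] for Gaussian errors is $2\Delta\sqrt C/\eta$, which is larger by a factor of order $C/\log C$. Since $\log C\le\sqrt C$, the condition $\varepsilon\ge\Delta/\eta$ suffices for all $C$, and it can be checked without knowing the coverage.

**Remark 3.3 (Comparison with PrivITP).** For total noise $\sigma'$ and $n=\widetilde\Omega(R/\beta)$, the PrivITP bound of [14] has order
$$\beta C+\frac{\eta^2+R\sigma'}{\beta}+\eta\sqrt C+\frac R{\sqrt n}.$$
Its privacy theorem requires $\sigma'\gtrsim\Delta\sqrt{\log(1/\delta)}/\varepsilon$, and charges an additional cost linear in the halting time. For such $n$, the last term of (4) is $O(\beta C)$. For $\sigma\le R$, our privacy term satisfies $\sigma\log C\le\sqrt{CR\sigma}\le\beta C+R\sigma/\beta$. So (4) implies the earlier bound for every $\beta$, up to a constant. After tuning, its privacy term is smaller by a factor of order at least $\sqrt{CR\varepsilon/\Delta}\,/\log C$.

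## 4 Coverage-Free Private Pessimism

A deployer seldom knows the coverage of the best comparator. We therefore set $\beta=0$ and use the penalty $\gamma\|w\|$. This acts like a quadratic penalty whose weight, $\gamma/\|w\|$, is chosen from the scores. Tuning a parameter on private data normally spends privacy budget. Here Theorem 3.1 already covers it.

**Theorem 4.1 (Coverage-free regret).** *Let $\beta=0$, $\sigma>0$ and $\gamma=\eta+R\sqrt{(\log n)/n}$. For every $n\ge1$, and simultaneously for all comparators $\pi^*$,*
$$\mathrm{Reg}(\pi_{\rm PrivMix})\le2\eta\sqrt{C^{\pi^*}}+\sigma\,\mathrm{KL}(\pi^*\|\pi_0)+R\sqrt{\frac{C^{\pi^*}\log n}{n}}+\frac{3RC^{\pi^*}}n.$$

If $n\ge3$ and $n/\log n\ge R^2/\eta^2$, the regret is therefore at most $6\eta\sqrt{C^{\pi^*}}+\sigma\log C^{\pi^*}$ for every $\pi^*$. (For $C^{\pi^*}>n$ this follows from $\mathrm{Reg}\le R$.) Up to the logarithm, this many candidates are needed to meet the skyline at all coverage levels: apply Theorem 5.1 with $C$ a small multiple of $R^2/\eta^2$.

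The leading constant 2 cannot be improved, even without privacy.

**Proposition 4.2 (Price of adaptation).** *Suppose an algorithm is given $\pi_0$, $\hat r_D$, $R$ and $\eta$, and always guarantees $\mathrm{Reg}\le\kappa\,\eta\sqrt{C^{\pi^*}}$ for all $\pi^*$ simultaneously. Then $\kappa\ge2$.*

### 4.1 Multi-query deployment

Now let $T$ prompts share one budget, with fresh candidates for each prompt. Write
$$L=\min\{T,\ell\}.$$

**Proposition 4.3 (PrivMix composition).** *Let $\varepsilon>0$ and $0\le\delta\le\min\{\varepsilon,1\}/100$. With $\sigma=2\Delta\sqrt{TL}/\varepsilon$ and any $\beta,\gamma\ge0$, the transcript of PrivMix on $T$ adaptively chosen prompts is $(\varepsilon,\delta)$-DP.*

This follows from (3) by the known composition argument for bounded-range mechanisms [6, 7]. Theorems 3.2 and 4.1 apply to each prompt with this $\sigma$. With enough candidates, the skyline is thus maintained for up to order $\varepsilon^2\eta^2C/(\ell\Delta^2\log^2C)$ prompts.

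## 5 Minimax Optimality

An *instance* consists of $T$ prompts, a base policy, a reward model of sensitivity at most $\Delta$, a dataset, a true reward and a comparator. At every prompt it must satisfy $\varepsilon_{\rm RM}\le\eta$ and $C^{\pi^*}\le C$.

A *mechanism* knows the prompts, the base policy and all numerical parameters. It sees $n$ scored candidates per prompt and returns $T$ responses, which need not be among the candidates. It must be $(\varepsilon,\delta)$-DP for every reward model of sensitivity at most $\Delta$.

Let $\mathfrak R_T$ be the infimum over mechanisms of the supremum over instances of the regret averaged over the prompts.

**Theorem 5.1 (Minimax regret).** *Let $R,\eta,\Delta>0$, $C\ge2$ and $n,T\ge1$. Let $0<\varepsilon\le\max\{1,T/500\}$ and $0\le\delta\le\min\{\varepsilon,1\}/100$. Then, up to universal constant factors,*
$$\mathfrak R_T\asymp\min\left\{R,\ \eta\sqrt C+\frac{\Delta\sqrt{TL}}{\varepsilon}\log C+\frac{RC}{n}\right\}.$$
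*PrivMix attains the upper bound at each prompt, even when prompts are chosen adaptively.*

For a single prompt, $L=1$, so allowing $\delta>0$ does not change the rate. When $\delta/\varepsilon$ is small it does not change the leading constants either.

**Theorem 5.2 (Exact constants).** *Put $B=\eta\sqrt C+(2\Delta/\varepsilon)\log C$. For every $\xi>0$ there is $K_\xi$ such that, whenever $C\ge K_\xi$, $\varepsilon\le1$ and $\delta\le\varepsilon/K_\xi$,*
$$(1-\xi)\min\{R,B\}\le\mathfrak R_1\le\min\{R,B\}+\frac{2RC}{n}$$
*for all $R,\eta,\Delta>0$ and $n\ge1$.*

**Conclusion.** Privacy adds to the skyline a term that is linear in $\Delta/\varepsilon$ and logarithmic in coverage, and one concave program on the candidates attains it. Like [14], we assume a known sensitivity bound, and the guarantees are informative when $\Delta/\varepsilon$ is small relative to $R$. We have not evaluated PrivMix empirically. The exact constants for the finite-sample term and for $T>1$ remain open.

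## Appendix A. Related work

*Inference-time alignment.* The regret framework and the skyline are due to [12], and the private problem to [14]. Other objectives and selection rules are studied without privacy in [11, 17]. The mixed regularizer comes from [13]. A square-root $\chi^2$ penalty, close to our norm penalty, is used against reward hacking in [15]. The order $C/n$ is familiar from self-normalized importance sampling [1] and approximate rejection sampling [3]. Lemma B.1 achieves it while preserving both divergences with constant one. The two non-private lower bounds within Theorem 5.1 are variants of arguments in [3, 12, 17], and are included for completeness.

*Private selection.* Theorem 3.1 extends the bounded-range property of the exponential mechanism [8, 16] to our penalized objective. The closest earlier lower bound is the $\Omega(\sqrt k\log d)$ sample bound of Steinke and Ullman [19] for selecting the top $k$ of $d$ items with constant $\varepsilon$. Ours concerns regret under a coverage constraint and is tight jointly in $T$, $C$, $\varepsilon$ and $\delta$. Its proof uses established methods: fingerprinting on independent blocks [5], tracing on uniformly random data [2], and replication of records to obtain the dependence on $\delta$ [18]. Theorem 5.2 uses a product of packing arguments [10].

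## Appendix B. Proofs for PrivMix

### B.1 Proof of Theorem 3.1 (privacy)

The function $F$ is continuous and strictly concave on the compact convex set $\mathcal W$, so it has a unique maximizer $w$. Every coordinate of $w$ is positive. Otherwise, moving a fraction $t$ of the way towards $\mathbf 1$ would gain order $t\log(1/t)$ in the entropy term and change the other terms by $O(t)$. Hence there is a multiplier $\lambda$ such that
$$r_i-\lambda=\beta w_i+\gamma\frac{w_i}{\|w\|}+\sigma\log w_i\qquad\text{for all }i.\tag{6}$$
The same holds for $r',w',\lambda'$.

Let $M=w_i/w_i'$ be the largest coordinate ratio and $m=w_j/w_j'$ the smallest. Both vectors have mean one, so $m\le1\le M$. Also $mw'\le w\le Mw'$ coordinatewise, so $m\|w'\|\le\|w\|\le M\|w'\|$. It follows that
$$w_i\ge w_i',\qquad\frac{w_i}{\|w\|}\ge\frac{w_i'}{\|w'\|},\qquad w_j\le w_j',\qquad\frac{w_j}{\|w\|}\le\frac{w_j'}{\|w'\|}.$$
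Subtracting the two versions of (6) at $i$ and at $j$ gives
$$\sigma\log M\le\Delta-(\lambda-\lambda'),\qquad\sigma\log m\ge-\Delta-(\lambda-\lambda').$$
Their difference is (3).

Since $\log m\le0\le\log M$, every log-ratio has absolute value at most $2\Delta/\sigma$. The law of the candidates does not depend on $D$. So the candidates and the selected index are jointly $(2\Delta/\sigma)$-DP. ∎

### B.2 Proof of Theorem 3.2 (regret)

We also write $r^*$ for the vector $(r^*(y_i))_{i\le n}$, so that $J(\pi_{\rm PrivMix})=\mathbb E\langle w,r^*\rangle$.

**Lemma B.1 (A comparator on the candidates).** *For every $\pi^*$ and $n\ge1$ there is a vector $v\in\mathcal W$, depending on the candidates, such that*
$$\mathbb E\|v\|^2\le C^{\pi^*},\qquad\mathbb E\,\mathrm{Ent}(v)\le\mathrm{KL}(\pi^*\|\pi_0),\qquad\mathbb E\langle v,r^*\rangle\ge J(\pi^*)-\frac{2RC^{\pi^*}}n.$$

*Proof.* Write $c=C^{\pi^*}\ge1$, $W_i=\pi^*(y_i)/\pi_0(y_i)$ and $\bar W=\frac1n\sum_iW_i$. The $W_i$ are independent, with mean $1$ and second moment $c$. Define
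$$a(s)=\frac{(2-s)_+}{1+c/n},\qquad A=a(\bar W),\qquad v_i=AW_i+1-A\bar W.$$
Since $s(2-s)\le1$, we have $A\bar W\le1$. Thus $v\in\mathcal W$.

Let $U_i=\bar W-W_i/n$. This variable is independent of $y_i$, and $A\le a(U_i)$. Moreover,
$$\mathbb E(2-U_i)^2=\Big(1+\frac1n\Big)^2+\frac{(n-1)(c-1)}{n^2}\le1+\frac{c+1}n+\frac1{n^2}\le\Big(1+\frac cn\Big)^2.$$
Therefore $\mathbb E\,a(U_i)^2\le1$, and hence $\mathbb E\,a(U_i)\le1$.

*Second moment.* We have
$$\|v\|^2-1=\frac{A^2}n\sum_i(W_i-\bar W)^2\le\frac1n\sum_ia(U_i)^2(W_i-1)^2.$$
By independence, the right side has expectation at most $c-1$.

*Entropy.* Let $\phi(s)=s\log s-s+1\ge0$, so that $\mathbb E\phi(W_i)=\mathrm{KL}(\pi^*\|\pi_0)$. If $\bar W>0$, then $v$ is a convex combination of $W/\bar W$, with weight $A\bar W$, and $\mathbf 1$. By convexity,
$$\mathrm{Ent}(v)\le A\bar W\,\mathrm{Ent}(W/\bar W)=A\Big(\frac1n\sum_i\phi(W_i)-\phi(\bar W)\Big)\le\frac1n\sum_ia(U_i)\phi(W_i).$$
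If $\bar W=0$, then $v=\mathbf 1$ and the final bound still holds. Take expectations and use independence.

*Value.* We have $v_i\ge(2-\bar W)W_i/(1+c/n)$ and $\mathbb E[2-\bar W\mid y_i]=1+(1-W_i)/n\ge1-W_i/n$. Since $0\le r^*\le R$,
$$\mathbb E\langle v,r^*\rangle\ge\frac{\mathbb E[(W_1-W_1^2/n)\,r^*(y_1)]}{1+c/n}\ge\frac{J(\pi^*)-Rc/n}{1+c/n}\ge J(\pi^*)-\frac{2Rc}n.\qquad∎$$

*Proof of the theorem.* Let $v$ be given by the lemma. Put $\zeta=r^*-r$, so that $\mathbb E\|\zeta\|^2=\varepsilon_{\rm RM}^2$. The objective is $\beta$-strongly concave in $\|\cdot\|$ and is maximized at $w$, so $F(v)\le F(w)-\frac\beta2\|v-w\|^2$. Using $\|w\|\ge1$ and $\mathrm{Ent}(w)\ge0$, we get
$$\langle v-w,r\rangle\le\frac\beta2(\|v\|^2-1)+\sigma\,\mathrm{Ent}(v)-\frac\beta2\|v-w\|^2.$$
Young's inequality gives
$$\langle v-w,\zeta\rangle\le\frac\beta2\|v-w\|^2+\frac{\|\zeta\|^2}{2\beta}.$$
Adding the two,
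$$\langle v-w,r^*\rangle\le\frac\beta2(\|v\|^2-1)+\frac{\|\zeta\|^2}{2\beta}+\sigma\,\mathrm{Ent}(v).$$
Taking expectations and applying Lemma B.1 proves (4). ∎

## Appendix C. Proofs for Coverage-Free Pessimism and Composition

The concentration inequalities used below can be found in [4].

### C.1 Proof of Theorem 4.1 (coverage-free regret)

Keep $v$ and $\zeta$ as above. We first show that
$$\Pr[\|\zeta\|>\gamma]\le1/n.\tag{7}$$
The variables $\zeta_i^2/R^2$ are independent, lie in $[0,1]$, and have mean $p=\varepsilon_{\rm RM}^2/R^2$. Put $q=\gamma^2/R^2\ge p$. If $q\ge1$ or $p=0$, the probability is zero. Otherwise the Chernoff–Hoeffding bound shows it is at most $e^{-n\,\mathrm{kl}(q\|p)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2\ge(\log n)/n$. This proves (7).

From $F(v)\le F(w)$ we obtain
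$$\langle v-w,r\rangle\le\gamma\|v\|-\gamma\|w\|+\sigma\,\mathrm{Ent}(v).$$
When $\|\zeta\|\le\gamma$, Cauchy–Schwarz gives $\langle v-w,\zeta\rangle\le\|\zeta\|\|v\|+\gamma\|w\|$. In every case $\langle v-w,r^*\rangle\le R$. Hence
$$\langle v-w,r^*\rangle\le(\gamma+\|\zeta\|)\|v\|+\sigma\,\mathrm{Ent}(v)+R\,\mathbf 1\{\|\zeta\|>\gamma\}.$$
Take expectations, and use Cauchy–Schwarz, (7) and Lemma B.1:
$$\mathrm{Reg}\le(\gamma+\eta)\sqrt{C^{\pi^*}}+\sigma\,\mathrm{KL}(\pi^*\|\pi_0)+\frac Rn+\frac{2RC^{\pi^*}}n.$$
Substituting $\gamma$ and using $C^{\pi^*}\ge1$ finishes the proof. ∎

### C.2 Proof of Proposition 4.2 (price of adaptation)

Fix $\xi\in(0,1)$ and $K\ge2$. Let $\mathcal Y=\{0,1\}$, $\pi_0(1)=1/K$, $h=R/3$ and $\eta=h/\sqrt K$. Set $\hat r_D(0)=h$ and $\hat r_D(1)=(2-\xi)h$. Consider the two true rewards
$$r^*_\pm(0)=h,\qquad r^*_\pm(1)=(2-\xi\pm1)h.$$
Both have error $\eta$, and the algorithm outputs $1$ with the same probability $p$ under each.

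Under $r^*_-$, compare with the point mass at $0$, whose coverage is at most $2$. This gives $p\xi h\le\kappa\eta\sqrt2$, that is, $p\le\kappa\sqrt2/(\xi\sqrt K)$.

Under $r^*_+$, compare with the point mass at $1$, whose coverage is $K$. This gives $(1-p)(2-\xi)\le\kappa$. Let $K\to\infty$ and then $\xi\to0$. ∎

### C.3 Proof of Proposition 4.3 (composition)

Fix $D\sim D'$ and the randomness of the party choosing the prompts. Include the candidates and selected indices in the transcript, and let $P,P'$ be its laws under $D,D'$. Then $Z=\log(dP/dP')=\sum_tZ_t$, where $Z_t$ is the log-ratio of the weights of the index selected in round $t$.

Put $\theta=2\Delta/\sigma=\varepsilon/\sqrt{TL}$. If $L=T$, then $|Z|\le T\theta=\varepsilon$ by Theorem 3.1, and we are done.

Suppose $L=\ell$. Work under $P$, and condition on the past and on the current candidates. By (3), $Z_t$ lies in an interval of length $\theta$. If $\mu_t$ is its conditional mean, Hoeffding's lemma gives
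$$\mathbb Ee^{sZ_t}\le e^{s\mu_t+s^2\theta^2/8}\qquad(s\in\mathbb R).$$
Since $\mathbb Ee^{-Z_t}=1$, the case $s=-1$ shows that $\mu_t\le\theta^2/8$. Iterating over the rounds yields $\mathbb E_Pe^{sZ}\le e^{s(s+1)T\theta^2/8}$ for $s\ge0$.

Take $s=2\ell/\varepsilon$, which is at least $1$ by (2). Then $\mathbb E_Pe^{sZ}\le e^\ell$. For any event $S$,
$$P(S)-e^\varepsilon P'(S)\le\mathbb E_P(1-e^{\varepsilon-Z})_+\le\mathbb E_P(Z-\varepsilon)_+\le\frac{\mathbb E_Pe^{s(Z-\varepsilon)}}s\le\frac{\varepsilon}{2\ell}e^{-\ell}\le\delta.\qquad∎$$

## Appendix D. Proofs for Minimax Optimality

Each lower bound specifies a random instance and bounds the expected regret of an arbitrary mechanism. Some fixed instance then has at least that regret. The base policy is always uniform on a finite set $\mathcal Y$, so a point mass has coverage $|\mathcal Y|$.

### D.1 Proof of Theorem 5.1 (minimax regret)

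The upper bound follows from Proposition 4.3, Theorem 3.2 with $\beta=\eta/\sqrt{C-1}$, and $\mathrm{Reg}\le R$. Since $s\mapsto\min\{R,s\}$ is subadditive, it suffices to prove the lower bound for each of the three terms separately.

**Step 1: reward error.** Let $|\mathcal Y|=K=\lfloor C\rfloor$ and $\hat r_D\equiv0$. At each prompt choose a uniform $v\in\mathcal Y$. Put $r^*(y)=h\mathbf 1\{y=v\}$ with $h=\min\{R,\eta\sqrt K\}$, and compare with the point mass at $v$. The output is independent of $v$, so the regret is
$$h(1-1/K)\ge\tfrac14\min\{R,\eta\sqrt C\}.$$

**Step 2: finitely many candidates.** Let $p=\min\{1,(C-1)/(4n)\}$ and $|\mathcal Y|=K=\lceil4n/p\rceil$. Independently at each prompt choose a uniform $v$, and set $\hat r_D=r^*=R\,\mathbf 1\{y=v\}$ for all $D$. Let $\pi^*$ return $v$ with probability $p$ and otherwise sample from $\pi_0$. Then
$$C^{\pi^*}=1+p^2(K-1)\le1+4np\le C,\qquad J(\pi^*)\ge pR.$$

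Fix a prompt. Condition on all candidates, the mechanism's randomness, and the hidden responses at the other prompts. The mechanism can output $v$ only if $v$ is one of the $n$ candidates, or is the response it would give on seeing $n$ zero scores. This has probability at most $(n+1)/K\le p/2$. The regret is therefore at least
$$pR/2\ge\tfrac1{16}\min\{R,RC/n\}.$$

**Step 3: privacy.** Let $m=\lfloor\log_2C\rfloor$ and $\mathcal Y=\{\pm1\}^m$. For positive integers $N,g$ chosen below, a dataset consists of $m$ blocks of $Ng$ records, each record in $\{-1,0,1\}^T$. Let $s_{it}(D)$ be the sum of the $t$-th coordinates of the records in block $i$, divided by $g\sqrt N$ and clipped to $[-1,1]$. Define
$$\hat r_D(x_t,y)=\frac R2+h\sum_{i=1}^ms_{it}(D)\,y_i,\qquad h=\min\Big\{\frac R{2m},\frac{\Delta g\sqrt N}2\Big\}.$$
This model takes values in $[0,R]$. A record affects only one block, so the sensitivity is at most $2h/(g\sqrt N)\le\Delta$.

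To draw $D$, fill each block independently with $g$ copies of each of $N$ independent uniform vectors from $\{\pm1\}^T$. Take $r^*=\hat r_D$. At each prompt compare with a best response, which has coverage $2^m\le C$. If $Y^{(t)}$ is the output at prompt $t$, the expected average regret is
$$2h\sum_{i=1}^m\rho_i,\qquad\rho_i=\frac1T\sum_{t=1}^T\mathbb E\Big[|s_{it}|\,\mathbf 1\{Y_i^{(t)}s_{it}<0\}\Big].\tag{8}$$

**Lemma D.1.** *There are $N,g$, depending only on $T,\varepsilon,\delta$, such that $g\sqrt N\ge\sqrt{TL}/(1500\varepsilon)$ and every $(\varepsilon,\delta)$-DP mechanism has $\rho_i\ge1/512$ for all $i$.*

Given the lemma, (8) is at least
$$\frac1{512}\min\Big\{R,\ \frac{\Delta m\sqrt{TL}}{1500\,\varepsilon}\Big\}.$$
Since $m\ge\frac12\log C$, this completes the proof of the theorem. ∎

*Proof of Lemma D.1.* Fix a block $i$, and call its random vectors $z_1,\dots,z_N$. Put $S=\sum_jz_j$ and $a=(Y_i^{(t)})_{t\le T}\in\{\pm1\}^T$. Then $s_{it}$ is $S_t/\sqrt N$ clipped to $[-1,1]$. Let $D^{(j)}$ be $D$ with the $g$ copies of $z_j$ replaced by zero vectors. When the mechanism is run on $D^{(j)}$, its output is independent of $z_j$. Below we apply (1) for each fixed $D$ and then average over $D$. A dot denotes the ordinary inner product on $\mathbb R^T$.

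**Case $T<500$.** Here $\varepsilon\le1$. Take $N=1$ and $g=\lfloor1/\varepsilon\rfloor$, so that $g\ge1/(2\varepsilon)\ge\sqrt{TL}/(1000\varepsilon)$. On $D^{(1)}$, the event $a_t\ne z_{1t}$ has probability $1/2$. By (1) and (2), its probability on $D$ is at least $\frac1{2e}-\frac1{32e}>\frac16$. Since $|s_{it}|=1$, we get $\rho_i>1/6$.

**Case $T\ge500$.** Set
$$b=\max\{1,\varepsilon,L/500\},\qquad g=\lfloor b/\varepsilon\rfloor,\qquad N=\lfloor T/(500b)\rfloor.$$
We have $\varepsilon\le b\le T/500$, so $g,N\ge1$ and
$$g\sqrt N\ge\frac b{2\varepsilon}\sqrt{\frac T{1000b}}\ge\frac{\sqrt{TL}}{1500\varepsilon}.$$
Also $g\varepsilon\le b$. By (2) and $L\le\ell$, we have $e^{b-\ell}\le1/32$.

*Few records correlate strongly with the output.* Put $u=3\sqrt{Tb}$ and $I=\{j:a\cdot z_j>u\}$. On $D^{(j)}$, Hoeffding's inequality bounds the probability that $a\cdot z_j>u$ by $e^{-u^2/(2T)}=e^{-4.5b}$. By (1), on $D$,
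$$\Pr[j\in I]\le e^{-3.5b}+e^{b-\ell}\le\frac1{16}.$$
Hence $\mathbb E\sqrt{|I|}\le\sqrt N/4$.

*Those records contribute little.* For a fixed $H\subseteq[N]$, let $f_H=\sum_t|\sum_{j\in H}z_{jt}|$. Then $\mathbb Ef_H\le T\sqrt{|H|}$. Flipping one of the $NT$ signs changes $f_H$ by at most $2$. The bounded-differences inequality therefore gives $\mathbb Ee^{s(f_H-\mathbb Ef_H)}\le e^{s^2NT/2}$ for all $s$. Let $Q=\max_H(f_H-\mathbb Ef_H)$. This is a maximum of $2^N$ sub-Gaussian variables, so
$$\mathbb EQ\le\sqrt{2NT\log 2^N}=N\sqrt{2T\log2}.$$
For every outcome,
$$a\cdot S\le Nu+f_I\le Nu+T\sqrt{|I|}+Q.$$
Using $b\ge1$ and $Nb/T\le1/500$, we obtain
$$\frac{\mathbb E[a\cdot S]}{T\sqrt N}\le\frac14+\big(3+\sqrt{2\log2}\big)\sqrt{\frac{Nb}T}\le0.44.\tag{9}$$

*The best response does better.* Since $\mathbb ES_t^2=N$ and $\mathbb ES_t^4\le3N^2$, Hölder's inequality gives $\mathbb E|S_t|\ge\sqrt{N/3}\ge0.57\sqrt N$. Let $t$ be uniform on $[T]$, let $X=|S_t|/\sqrt N$, and let $\mathcal E$ be the event $a_tS_t<0$. The identity $|S_t|-a_tS_t=2|S_t|\mathbf 1_{\mathcal E}$ and (9) give
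$$\mathbb E[X\mathbf 1_{\mathcal E}]\ge\frac{0.57-0.44}2\ge\frac1{16}.$$

*Clipping.* We have $X^2=\min\{X,1\}\cdot X\max\{X,1\}$ and $\mathbb E[X\max\{X,1\}]\le\mathbb E[X^2+X]\le2$. By Cauchy–Schwarz,
$$\frac1{256}\le\big(\mathbb E[X\mathbf 1_{\mathcal E}]\big)^2\le2\,\mathbb E\big[\min\{X,1\}\mathbf 1_{\mathcal E}\big]=2\rho_i.\qquad∎$$

### D.2 Proof of Theorem 5.2 (exact constants)

The upper bound follows from (5) and $\mathrm{Reg}\le R$. For the lower bound we build one family of instances on which the costs of privacy and reward error add.

Fix an integer $k\ge8$, and assume $C\ge k^2$, $\varepsilon\le1$ and $\delta\le\varepsilon/k$. Set
$$m=\Big\lfloor\frac{\log C}{\log k}\Big\rfloor-1,\qquad g=\Big\lfloor\frac{\log k-\log\log k}\varepsilon\Big\rfloor,\qquad K=\Big\lfloor\frac C{k^m}\Big\rfloor,\qquad\alpha=\min\Big\{1,\frac RB\Big\}.$$
Then $m,g\ge1$ and $K\ge k$. Let $\mathcal Y=[k]^m\times[K]$, so that $(1-1/k)C\le|\mathcal Y|\le C$.

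**The instance.** A dataset consists of binary records $D_{iaj}$ with $i\in[m]$, $a\in[k]$ and $j\in[g]$. Let $\hat r_D(y)$ be
$$\alpha\Delta\Big(gm+\sum_{i,a,j}D_{iaj}\big(2\cdot\mathbf 1\{y_i=a\}-1\big)\Big)$$
clipped to $[0,R]$. Its sensitivity is at most $\Delta$.

Choose $v\in\mathcal Y$ uniformly, and set $D_{iaj}=\mathbf 1\{a=v_i\}$. The expression above becomes $2\alpha\Delta g\cdot|\{i\le m:y_i=v_i\}|$. Define
$$r^*(y)=2\alpha\Delta g\cdot|\{i\le m:y_i=v_i\}|+\alpha\eta\sqrt{|\mathcal Y|}\,\mathbf 1\{y=v\}.$$
Its maximum is $r^*(v)=\alpha B'$, where $B'=2\Delta gm+\eta\sqrt{|\mathcal Y|}\le B$. Thus $r^*$ takes values in $[0,R]$, no clipping occurs on this dataset, and $\varepsilon_{\rm RM}=\alpha\eta\le\eta$. The comparator is the point mass at $v$.

**The regret.** Let $Y$ be the output, and fix $i\le m$. Setting the $g$ nonzero records with first index $i$ to zero gives a dataset independent of $v_i$. By (1) and $e^{-\ell}\le\delta/\varepsilon\le1/k$,
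$$\Pr[Y_i=v_i]\le e^{g\varepsilon}\cdot\frac2k\le\frac2{\log k}.$$
The last coordinate of $v$ does not appear in $D$, so $\Pr[Y=v]\le1/K\le2/\log k$. The regret is therefore at least $(1-2/\log k)\,\alpha B'$.

Finally, $g\varepsilon\ge\log k-\log\log k-1$ and $m\ge\log C/\log k-2$, so
$$B'\ge\Big(1-\frac{1+\log\log k}{\log k}\Big)\Big(1-\frac{2\log k}{\log C}\Big)\frac{2\Delta}\varepsilon\log C+\sqrt{1-\frac1k}\;\eta\sqrt C.$$
Choose $k$ large in terms of $\xi$, and then $K_\xi\ge k^2$ large in terms of $k$ and $\xi$. For $C\ge K_\xi$ and $\delta\le\varepsilon/K_\xi$, the regret is at least $(1-\xi)\alpha B=(1-\xi)\min\{R,B\}$. ∎
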